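# A Converse to the Conservation Law for Equilibrium Propagation and Coupled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium propagation (EP) and coupled learning (CL) are known to conserve a mass when the energy is separable and the nudge is infinitesimal. We show how far this law can be extended. Take any analytic energy in which no parameter is idle and no group of parameters acts through a single function. For almost every calibration of the parameters, every conserved quantity is, near generic points, a function of conserved sums of one-parameter terms. We then consider well-connected circuits of passive analytic elements with tunable small-signal conductances. There a nonconstant conserved sum exists only if every element is separable, and for almost every calibration the same holds for arbitrary conserved quantities. In these circuits, symmetric clamping conserves the mass only for linear elements and for one-output crossbars of $\sinh$ elements. In the other separable cases, under a rank condition, arbitrarily small mean-zero label noise can make symmetrically clamped CL drive every conductance to zero in finite time.

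## 1. Introduction

Equilibrium propagation [1] and coupled learning [2] train a physical system by comparing a free equilibrium with a nudged one. McGinnis, Kline and Mori [3] showed that both rules conserve a mass $\sum_i f_i(k_i)$ in the small-nudge limit, provided the energy separates as $\sum_i g_i(k_i)\widetilde G_i(x)$. In linear circuits the law also holds at finite nudge if the clamping is symmetric. Their paper asks which circuits and energies have conserved quantities, including quantities that are not sums. It also asks whether symmetric clamping prevents harmful drift in nonlinear circuits.

The closest later work is by Dangol [4], who localized the law to the parts of a circuit separated by the inputs. For linear circuits, that paper proves a uniqueness theorem for weighted masses, certifies a complete list of conserved sums on small graphs, and conjectures the list in general. Its converse results do not cover nonlinear elements or quantities other than sums. In machine learning, conservation laws have been derived from symmetries [5,6] and counted with Lie brackets [7,8]. The counting requires a separate bracket computation for each model and metric.

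Our starting point is that the law of [3] does not depend on how each parameter is controlled. One may train a conductance, its reciprocal or its logarithm, and only the function $f_i$ changes. We call such a choice a *calibration*. For an arbitrary analytic energy, we characterize when conserved quantities exist in every calibration. Apart from two elementary degeneracies, sums account for all of them in almost every calibration (Theorem 3.1). Perturbing constant learning rates is not enough to force this (Example 3.4).

We next treat circuits of passive analytic elements with tunable small-signal conductances, under connectivity conditions that allow any number of hidden nodes. Here separability is necessary for a conserved sum in any calibration, and for any conserved quantity in almost every calibration (Theorem 4.4). The elements themselves need not be generic. For a prescribed calibration, we exclude other quantities only under an additional rank condition. We also determine when symmetric clamping is exact (Theorem 4.6). Under the rank condition, CL can collapse in all the remaining separable cases (Theorem 4.7), which answers the second question negatively.

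**The paper is organized as follows.** Section 2 sets up the dynamics. Section 3 treats general energies. Section 4 treats circuits and ends with the implications for symmetric clamping. Section 5 discusses what remains open.

## 2. Mathematical Set-Up

Let $G(x;k)$ be real analytic in the state $x\in\mathbb R^N$ and the parameters $k\in\Omega=J_1\times\dots\times J_M$, where the $J_i$ are open intervals. The matrices $P$ and $Q$ select disjoint sets of input and output coordinates.

For each input $v$, we assume that $G$ has a unique minimizer $x_0$ subject to $P^\top x=v$, depending analytically on $k$. We also assume that the Hessian at $x_0$ in the non-input coordinates is positive definite. Let $R$ be its inverse, padded with zeros. The output is $\varphi(v;k)=Q^\top x_0$, and the error for a target $w$ is $r=\varphi-w$.

**Learning Dynamics.** In EP the nudged state $x_\eta$ minimizes $G-\eta\,Qr\cdot x$ under the input constraint. In CL it minimizes $G$ under the further constraint $Q^\top x=Q^\top x_0+\eta r$. In both cases
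$$y:=\frac{d}{d\eta}x_\eta\Big|_{\eta=0}=RQu,$$
with $u=r$ for EP and $u=(Q^\top RQ)^{-1}r$ for CL [3]. Write $\partial_i=\partial/\partial k_i$. Since $\partial_ix_0=-R\,\partial_i\nabla_xG$, the small-nudge rule is
$$\dot k_i=\gamma_i(k_i)\lim_{\eta\to0}\frac{\partial_iG(x_\eta;k)-\partial_iG(x_0;k)}{\eta}=-\gamma_i(k_i)\,u\cdot\partial_i\varphi(v;k).\tag{2.1}$$

**Calibrations.** The positive analytic functions $\gamma_i$ form the calibration. If the hardware applies the rule of [3] to a control variable $\theta_i$ that determines $k_i$, then $\gamma_i=(dk_i/d\theta_i)^2$. For a conductance $\kappa$, the choices $1$, $\kappa^4$ and $\kappa^2$ correspond to training $\kappa$, $1/\kappa$ and $\log\kappa$.

Fix any reference calibration $\gamma^0$. A statement holds for *almost every calibration* if it holds for $\gamma_i=\gamma_i^0e^{\pi_i}$ for Lebesgue-almost every choice of polynomials $\pi_1,\dots,\pi_M$ of degree less than $M$.

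**Conserved Quantities.** A $C^1$ function $K$ on an open sub-box of $\Omega$ is *conserved* if $\dot K=0$ for all $v$ and $w$. Let $\mathcal F$ be the family of all scalar components of the functions $\varphi(v;\cdot)$. As $w$ varies, $u$ takes every value. So for both EP and CL, conservation means
$$X_\phi K=0\quad\text{for all }\phi\in\mathcal F,\qquad X_\phi:=\sum_i\gamma_i(k_i)\,(\partial_i\phi)\,\partial_i.\tag{2.2}$$

A *sum* is a function $K=\sum_if_i(k_i)$. It is conserved exactly when $\xi_i=\gamma_if_i'$ satisfies
$$\sum_i\xi_i(k_i)\,\partial_i\phi=0\quad\text{for all }\phi\in\mathcal F.\tag{2.3}$$
We call a continuous solution of (2.3) on a sub-box a *coordinatewise symmetry*. This equation does not involve $\gamma$.

## 3. Conservation Laws for General Energies

Two degeneracies produce conserved quantities in every calibration. A parameter is *idle* if $\partial_i\phi\equiv0$ for all $\phi\in\mathcal F$. Such a parameter never moves.

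A set $S$ of at least two parameters is *lumped* if, on some sub-box, there is an analytic function $s(k_S)$ with nonvanishing gradient such that $(\partial_i\phi)_{i\in S}$ is a multiple of $\nabla s$ for every $\phi\in\mathcal F$. Two linear resistors in series are an example. In this case $k_S$ moves along the integral curves of the single field $(\gamma_i\partial_is)_{i\in S}$, so every local first integral of that field is conserved.

### 3.1 Conserved Quantities Are Functions of Sums

**Theorem 3.1.** *Suppose that no parameter is idle and no set is lumped. For almost every calibration there is a dense open subset of $\Omega$ with the following property. Near each of its points there are conserved sums $K_1,\dots,K_c$, with $c\ge0$ and independent gradients, such that every conserved quantity is locally a function of $K_1,\dots,K_c$.*

As in [7], we bound the number of laws using Lie brackets. We avoid computing the brackets by treating the derivatives of the $\gamma_i$ as independent variables.

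*Proof.* **Step 1: formal brackets.** Introduce indeterminates $g_i^{(n)}$ for $n\ge0$, and write $g_i=g_i^{(0)}$. Let $\mathbb F_0$ be the fraction field of the analytic functions on $\Omega$. Let $\mathbb F$ be the field of rational functions in the $g_i^{(n)}$ over $\mathbb F_0$. It carries the commuting derivations
$$D_i=\partial_i+\sum_{n\ge0}g_i^{(n+1)}\frac{\partial}{\partial g_i^{(n)}}.$$
We denote partial derivatives of $\phi$ by subscripts and regard $X_\phi$ as $\sum_ig_i\phi_iD_i$. Substituting $g_i^{(n)}=\gamma_i^{(n)}(k_i)$ turns brackets of these derivations into brackets of the fields (2.2).

Let $\mathcal L_n\subset\mathbb F^M$ be the $\mathbb F$-span of the brackets of length at most $n$. By the Leibniz rule, this sequence is constant once two consecutive terms agree. Thus $\mathcal L:=\mathcal L_M$ is closed under bracketing with every $X_\phi$.

Put $c=M-\dim\mathcal L$, and choose $M-c$ brackets of length at most $M$ with a nonzero maximal minor $\mu(k,g)$. This minor is a polynomial in the $g_i^{(n)}$ with $n<M$. Choose $k^0$ with $\mu(k^0,\cdot)\ne0$. The map from $(\pi_i)$ to $(\gamma_i^{(n)}(k_i^0))_{i,\,n<M}$ is a diffeomorphism onto an open set. So for almost every calibration, $\mu$ becomes a nonzero analytic function of $k$.

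A $C^1$ function annihilated by two smooth fields is constant along their flows, and hence is annihilated by their bracket. Where $\mu\ne0$, the gradients of all conserved quantities therefore lie in one space of dimension $c$. It now suffices to find $c$ pointwise independent coordinatewise symmetries near each point of a dense open set. The gradients of the corresponding sums will span that space, and completing the sums to local coordinates gives the theorem.

**Step 2: a transport equation.** Consider the $c$-dimensional space
$$\Xi=\Big\{\xi\in\mathbb F^M:\ \sum_i\xi_iY_i/g_i=0\text{ for all }Y\in\mathcal L\Big\}.$$
Taking $Y=X_\phi$ shows that $\xi\cdot\nabla\phi=0$ for every $\xi\in\Xi$.

Let $\xi\in\Xi$, $\omega_i=\xi_i/g_i$, $X=X_\phi$ and $Y\in\mathcal L$. Then
$$0=X(\omega\cdot Y)-\omega\cdot[X,Y]=\sum_i\Big(X\omega_i+\sum_j\omega_jD_i(g_j\phi_j)\Big)Y_i.$$
The two terms $\pm\xi_i\phi_ig_i^{(1)}/g_i$ in the parenthesis cancel, leaving $(X\xi_i)/g_i+\sum_j\phi_{ij}\xi_j$. With $H_\phi=(\phi_{ij})$ and unit vectors $\mathbf e_i$, we conclude that
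$$X_\phi\xi+\sum_ig_i(H_\phi\xi)_i\,\mathbf e_i\in\Xi.\tag{3.1}$$

**Step 3: $\Xi$ does not depend on the calibration.** Choose an echelon basis $(\xi^a)_{a\in\Pi}$ of $\Xi$, where $\Pi\subset\{1,\dots,M\}$ and $\xi^a_b=\delta_{ab}$ for $a,b\in\Pi$. Reading off the $\Pi$-coordinates in (3.1) gives
$$X_\phi\xi^a+\sum_ig_i(H_\phi\xi^a)_i\,\mathbf e_i=\sum_{b\in\Pi}g_b(H_\phi\xi^a)_b\,\xi^b.\tag{3.2}$$
Fix $i$. Suppose the basis depends on some $g_i^{(n)}$, and take $n\ge0$ maximal. Differentiating (3.2) with respect to $g_i^{(n+1)}$ gives
$$g_i\phi_i\,\frac{\partial\xi^a}{\partial g_i^{(n)}}=0\quad\text{for all }a\text{ and }\phi.$$
This is impossible, because $k_i$ is not idle. Hence every $\xi^a$ lies in $\mathbb F_0^M$. Let $\Xi_0$ be their $\mathbb F_0$-span.

Equation (3.2) is now linear in $g_1,\dots,g_M$, so we may compare coefficients. For each $i$ choose $\phi\in\mathcal F$ with $\phi_i\not\equiv0$, and set
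$$\nabla_i\xi=\partial_i\xi+\phi_i^{-1}(H_\phi\xi)_i\,\mathbf e_i.$$
The coefficient of $g_i$ in (3.2), together with the Leibniz rule, shows that $\nabla_i\Xi_0\subset\Xi_0$. Note that $\nabla_i$ differs from $\partial_i$ only in the $i$th component.

**Step 4: nonzero vectors in $\Xi_0$ have at least three nonzero entries.** No $\mathbf e_i$ lies in $\Xi_0$, since no parameter is idle. Suppose some vector in $\Xi_0$ has exactly two nonzero entries, one of them in position $i$. Let $S$ consist of $i$ and all $j\neq i$ such that $\mathbf e_j-t_j\mathbf e_i\in\Xi_0$ for some $t_j\in\mathbb F_0$. Then $|S|\ge2$. For $l\notin S$ and $j\in S\setminus\{i\}$,
$$\nabla_l(\mathbf e_j-t_j\mathbf e_i)=-(\partial_lt_j)\,\mathbf e_i+b\,\mathbf e_l\in\Xi_0$$
for some $b$. Since $l\notin S$, we have $b=0$, and then $\partial_lt_j=0$.

Thus $\phi_j=t_j(k_S)\phi_i$ for every $\phi\in\mathcal F$. Take one $\phi$ and a small box on which $\phi_i\ne0$ and the $t_j$ are analytic. Freezing the variables outside $S$ in this $\phi$ gives a function $s(k_S)$ that shows $S$ to be lumped. This is a contradiction.

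**Step 5: integration.** For $\xi\in\Xi_0$, the vector $\nabla_i\nabla_j\xi-\nabla_j\nabla_i\xi$ lies in $\Xi_0$ and vanishes outside positions $i$ and $j$. By Step 4 it is zero.

This is the Frobenius integrability condition for the linear system $\nabla_i(\sum_au_a\xi^a)=0$, $1\le i\le M$, in unknown functions $u_a$. The system therefore has $c$ pointwise independent solutions near every point where the $\xi^a$ and the coefficients of the $\nabla_i$ are analytic. A solution $\xi=\sum_au_a\xi^a$ satisfies $\partial_i\xi_j=0$ for $i\ne j$, and $\xi\cdot\nabla\phi=0$ for all $\phi\in\mathcal F$. It is a coordinatewise symmetry. ∎

**Corollary 3.2.** *For any energy as in Section 2, the following are equivalent.*

1. *Every calibration has a nonconstant conserved quantity on some sub-box.*
2. *The calibrations $\gamma^0e^{\pi}$ with such a quantity do not form a null set.*
3. *There is an idle parameter, a lumped set, or a nonzero coordinatewise symmetry.*

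*Proof.* We saw above that 3 implies 1, and 1 clearly implies 2. If 3 fails, Theorem 3.1 applies with $c=0$. For almost every calibration, the gradient of a conserved quantity then vanishes on a dense set, and hence everywhere. So 2 fails. ∎

**Remark 3.3.** The parameters need not be calibrated differently from one another. The theorem also holds with a single polynomial $\pi_1=\dots=\pi_M$ of degree less than $M^2$. In Step 1, choose $k^0$ with distinct coordinates and use Hermite interpolation.

### 3.2 Constant Learning Rates Are Not Enough

**Example 3.4.** Let $k=(a,b,z_1,z_2,z_3)$ lie near $(1,0,1,2,3)$. Take $G=\frac12|x-\varphi(k)|^2$, with no inputs and the two outputs
$$\varphi_j=\frac{(az_1-b)(az_j-b)}{z_1-z_j},\qquad j=2,3.$$
Direct differentiation shows that the three-dimensional kernel of their Jacobian consists of the vectors
$$\xi(\alpha,\beta,\chi)=\big(\beta a+\chi b,\ \alpha a-\beta b,\ q(z_1),\,q(z_2),\,q(z_3)\big),\qquad q(z)=\alpha-2\beta z-\chi z^2.$$
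At the base point, and hence nearby, any three of these five linear forms are independent. So no nonzero kernel vector has fewer than three nonzero entries, and nothing is idle or lumped.

In a coordinatewise symmetry, the last three entries determine $\alpha,\beta,\chi$ as functions of $z$ alone. The first two entries then force $\chi=\alpha=0$. However, for any constant rates $\gamma_a,\gamma_b,\gamma_1,\gamma_2,\gamma_3$, the function
$$K=ab+\gamma_b\sum_j\frac{z_j}{\gamma_j}-\gamma_a\sum_j\frac{z_j^3}{3\gamma_j}$$
satisfies $(\gamma_i\partial_iK)_i=\xi(\gamma_b,0,\gamma_a)$. It is conserved, and it is not a function of conserved sums.

## 4. Applications to Nonlinear Circuits

**Elements.** A circuit is a simple graph with $M$ oriented edges and incidence vectors $d_e$. It has at least one output and at least two inputs, counting ground. Every input lies on an edge, and no edge joins two inputs. Nodes other than inputs are *free*. We orient an edge between a free node $i$ and an input $a$ as $(i,a)$, so that its voltage drop is $x_i-v_a$.

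Edge $e$ carries the current $\mathscr I_e(V,k_e)$. Throughout, $\mathscr I_e$ is analytic on $\mathbb R\times J_e$ and satisfies
$$\mathscr I_e(0,k)=0,\qquad\partial_V\mathscr I_e>0,\qquad\kappa_e'(k)\ne0,\quad\text{where }\kappa_e(k):=\partial_V\mathscr I_e(0,k).\tag{4.1}$$
The energy $G=\sum_e\int_0^{d_e^\top x}\mathscr I_e(V,k_e)\,dV$ then fits Section 2 on any connected graph.

An element is *separable* if $\mathscr I_e=\kappa_e(k)h_e(V)$. If all elements are separable, the result of [3] is that the *mass*
$$K_*=\sum_e\int^{k_e}\frac{\kappa_e}{\gamma_e\kappa_e'}\,dk$$
is conserved.

**Connectivity.** Let $\Gamma$ be the multigraph obtained by merging all inputs into one node. The circuit is *reduced* if $\Gamma$ has no cut node and every edge cut of $\Gamma$ has at least three edges. A Wheatstone bridge is an example. In a reduced circuit the free nodes span a connected subgraph, and Menger's theorem gives two further facts:

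- Any two edges lie on a common cycle of $\Gamma$.
- Each edge is the only common edge of some two cycles of $\Gamma$.

The circuit is *3-linked* if its free nodes span a connected subgraph and each free node is joined to three different inputs by paths sharing only that node. A 3-linked circuit is reduced: every edge cut meets three such paths, and deleting one free node destroys at most one of the paths from any other. A *star* is a reduced circuit with one free node, that is, a one-output crossbar with at least three inputs.

**Small Signals.** Fix an output node $o$, and put $V_e=d_e^\top x_0$ and $U_e=d_e^\top R\,\mathbf e_o$. Then
$$\partial_e\varphi_o=-\partial_k\mathscr I_e(V_e,k_e)\,U_e,\qquad\sum_e\mathscr I_e(V_e,k_e)\,U_e=0.\tag{4.2}$$
The second formula is Tellegen's identity. It holds because the currents balance at free nodes and $R\,\mathbf e_o$ vanishes at inputs.

Let $\alpha_e(v;\kappa)$ and $\beta_e(\kappa)$ be the values of $V_e$ and $U_e$ in the linear circuit with conductances $\kappa_e$. At the input $\varepsilon v$,
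$$V_e=\varepsilon\alpha_e+O(\varepsilon^2),\qquad U_e=\beta_e+O(\varepsilon).\tag{4.3}$$
The circuit has *full rank* if the input-output matrix of this linear circuit, as a function of $\kappa$, has Jacobian of rank $M-1$ at some point. Stars have full rank, since their matrix is $\kappa/\sum_e\kappa_e$.

### 4.1 Identities Among Voltage Drops

The next lemma says that Tellegen's identity is essentially the only one of its kind. The first step of its proof is the bootstrap and grading argument of [4]. We then evaluate the identity at complex conductances for which the circuit is singular.

**Lemma 4.1.** *Let the circuit be reduced, and let $n,m\ge1$. Suppose that*
$$\sum_ea_e(\kappa_e)\,\alpha_e^n\beta_e^m=0$$
*for all $v$ and all $\kappa$ in an open box. If $n=m=1$, or if $n=1$ and the circuit is a star, then $a_e=\lambda\kappa_e$ for a common constant $\lambda$. Otherwise every $a_e$ vanishes. Moreover, $\sum_ec_e\kappa_e\beta_e^3\equiv0$ with constants $c_e$ only if $c=0$.*

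*Proof.* **Singular conductances.** Let $L$ be the Laplacian restricted to the free nodes. Its determinant $\Delta$ is the spanning-tree polynomial of $\Gamma$, and is irreducible over $\mathbb C$. Indeed, two nonconstant factors would be homogeneous in disjoint sets of variables, so all spanning trees would have equally many edges in the first set. Exchanging edges from the two sets along a common cycle contradicts this.

Let $z$ be a complex potential vanishing at the inputs, with all $d_e^\top z\ne0$. Let $j$ be a complex circulation on $\Gamma$. For $\kappa_e=j_e/d_e^\top z$ we have $Lz=0$. Let $\mathcal U$ be the Zariski open set of such pairs $(z,j)$ for which $\operatorname{adj}L\ne0$. On $\mathcal U$ we have $\operatorname{adj}L=\rho zz^\top$ with $\rho\ne0$.

The set $\mathcal U$ is nonempty, and hence dense among all pairs. By irreducibility, there is a zero $\kappa$ of $\Delta$ at which every derivative $\partial\Delta/\partial\kappa_e=d_e^\top(\operatorname{adj}L)d_e$ is nonzero. Its null vector $z$ and the currents $j_e=\kappa_ed_e^\top z$ give a point of $\mathcal U$.

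Let $x_i$ be the voltage of the free node $i$ in the linear circuit. By Cramer's rule, $\Delta x_i$, $\Delta\alpha_e$ and $\Delta\beta_e$ are polynomials, and on $\mathcal U$ they take the values
$$\Delta x_i=\rho\ell z_i,\qquad\Delta\alpha_e=\rho\ell\,d_e^\top z,\qquad\Delta\beta_e=\rho z_o\,d_e^\top z,\qquad\ell:=\sum_{e=(i,a)}j_ev_a.\tag{4.4}$$
A path between two inputs shows that $\ell\not\equiv0$. In particular, $\alpha_e\beta_e\not\equiv0$ for every $e$.

**Reduction to monomials.** By the Sherman–Morrison formula, $\Delta\alpha_f$ and $\Delta\beta_f$ are affine in $\kappa_e$, and are independent of $\kappa_e$ when $f=e$. Multiply the identity by $\Delta^{n+m}$, and fix generic values of $v$ and the other conductances. This exhibits $a_e$ as a polynomial of degree at most $n+m$.

The identity is therefore rational. Since $\alpha_e$ and $\beta_e$ are homogeneous in $\kappa$, it splits into identities
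$$\sum_ec_e\kappa_e^p\alpha_e^n\beta_e^m=0,\qquad0\le p\le n+m.\tag{4.5}$$
The last assertion of the lemma concerns (4.5) with $(n,m,p)=(0,3,1)$, and we include that case. Put $q=n+m-p$. Multiplying by $\Delta^{n+m}$ and using (4.4) gives
$$\sum_ec_e\,j_e^{\,p}\,(d_e^\top z)^q=0\tag{4.6}$$
on a dense set, and so for all circulations $j$ and all potentials $z$ vanishing at the inputs.

**Case $p\ge2$.** Take $j=tj'+j''$, where $j'$ and $j''$ are unit circulations on two cycles whose only common edge is $e$. The coefficient of $t$ in (4.6) gives $c_e=0$.

**Case $p=q=1$.** Equation (4.6) says that $(c_ej_e)$ is a circulation whenever $j$ is. So $c$ is constant on every cycle, and hence constant.

**Case $p\le1$, $q\ge2$.** If $e$ joins free nodes $i$ and $l$, applying $\partial_{z_i}\partial_{z_l}$ to (4.6) gives $c_e=0$. What remains says that, at each free node $i$,
$$\sum_{e=(i,a)}c_e\,j_e^{\,p}=0,\tag{4.7}$$
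where the sum runs over the edges from $i$ to inputs. There are three possibilities.

- Suppose $p=1$ and the circuit is not a star. Take $j$ on a cycle through $e=(i,a)$ and an edge from $i$ to another free node. Then (4.7) gives $c_e=0$.
- Suppose $p=1$ and the circuit is a star. Then (4.7) gives $c_e=\lambda$ for all $e$. The $\beta_e$ are all equal, so $\lambda\sum_e\kappa_e\alpha_e^n=0$. For $n=0$ this forces $\lambda=0$. For $n\ge2$ the two-cycle argument forces $\lambda=0$, because $(\kappa_e\alpha_e)$ ranges over all real circulations as $v$ varies.
- Suppose $p=0$, so that $n\ge1$. Expand $\alpha_e^n=(x_i-v_a)^n$ in (4.5). For $e=(i,a)$ the factor $\beta_e$ depends only on $i$, so the terms in $x_i^n$ cancel by (4.7). Multiplying the rest by $\Delta^{q-1}$ and using (4.4) gives $\sum_{e=(i,a)}c_ez_i^{q-1}v_a=0$, now summed over all edges to inputs. These monomials are distinct, so $c=0$. ∎

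We pass to nonlinear circuits by expanding in the input amplitude, as in the higher-order linearization method for inverse problems [9].

**Lemma 4.2.** *Let the circuit be reduced, let $m\ge1$, and let $b_e(V,k)$ be analytic in $V\in\mathbb R$. Suppose that $\sum_eb_e(V_e,k_e)U_e^m=0$ for all $v$ and all $k$ in a sub-box. If every $b_e=O(V^2)$, then every $b_e$ vanishes for $k$ in that box. If $m\ge2$ and the circuit is not a star, $b_e=O(V)$ suffices.*

*Proof.* Otherwise, let $n$ be the least order at which some $b_e$ has a Taylor coefficient $a_e(k_e)\not\equiv0$. By (4.3), $\sum_ea_e\alpha_e^n\beta_e^m=0$. Since $\kappa_e'\ne0$, we may regard $a_e$ as a function of $\kappa_e$. This contradicts Lemma 4.1. ∎

To apply Theorem 3.1, we also need to exclude its two degeneracies. The general-position step below is due to Linial, Lovász and Wigderson [10].

**Lemma 4.3.** *A 3-linked circuit has no idle parameter and no lumped set.*

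*Proof.* No parameter is idle, by (4.2), (4.3) and $\alpha_e\beta_e\not\equiv0$.

Regard each node voltage of the linear circuit as a linear form in $v$. For generic $\kappa$, no three of these forms are affinely dependent. To see this, use Menger's theorem to join three given nodes to three different inputs by disjoint paths. Extend the paths to a spanning forest with one input in each tree. Put $\kappa=1$ on the forest and $\kappa=0$ elsewhere. Then $\Delta=1$, and the three forms are different coordinates of $v$.

Suppose a set is lumped. By (4.2) and (4.3), it contains edges $e\ne f$ with $\alpha_f=\tau(\kappa)\alpha_e$ on an open set of generic $\kappa$. Fix a point of this set. Let $E$ be the set of edges $g$ for which the form $\alpha_g$ is a multiple of $\alpha_e$. By general position, no two edges of $E$ share an endpoint.

Let $z=L^{-1}(d_f-\tau d_e)$ on the free nodes and $z=0$ at the inputs. Since $\partial\alpha_f/\partial\kappa_g=-(d_f^\top L^{-1}d_g)\alpha_g$, differentiating $\alpha_f=\tau\alpha_e$ gives
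$$(d_g^\top z)\,\alpha_g=-\frac{\partial\tau}{\partial\kappa_g}\,\alpha_e.$$
Thus $d_g^\top z=0$ for $g\notin E$. Also $z\ne0$, because $f$ has a free endpoint that is not on $e$.

The edges leaving the set $\{z\ne0\}$ form a cut of $\Gamma$. So at least three edges have $d_g^\top z\ne0$, and we may choose such a $g$ different from $e$ and $f$. Then $g\in E$, and a free endpoint $i$ of $g$ lies on no other edge of $E$. It follows that
$$(Lz)_i=\pm\kappa_g\,d_g^\top z\ne0,\qquad\text{while}\qquad(d_f-\tau d_e)_i=0.$$
This contradicts the definition of $z$. ∎

### 4.2 Separability Is Necessary

**Theorem 4.4.** *Consider a reduced circuit whose elements satisfy (4.1). Let $K$ be a nonconstant $C^1$ function on a sub-box, and assume one of the following.*

- **(A)** *$K$ is a sum, and the calibration is arbitrary.*
- **(B)** *The circuit is 3-linked, and the calibration $\gamma^0e^\pi$ lies outside the null set of Theorem 3.1.*
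- **(C)** *The circuit has full rank, and the calibration is arbitrary.*

*Then $K$ is conserved by EP or CL if and only if every element is separable and $\nabla K$ is everywhere a multiple of $\nabla K_*$.*

*Proof.* Sufficiency is the law of [3], and follows from (4.2).

For necessity, we first classify the coordinatewise symmetries. If $\xi\ne0$ is one, then
$$\sum_e\xi_e(k_e)\,\partial_k\mathscr I_e(V_e,k_e)\,U_e=0.$$
To first order in $v$ this reads $\sum_e\xi_e\kappa_e'\alpha_e\beta_e=0$. Lemma 4.1 gives $\xi_e=\lambda\kappa_e/\kappa_e'$ with $\lambda\ne0$. Divide by $\lambda$ and subtract Tellegen's identity to get
$$\sum_eb_e(V_e,k_e)U_e=0,\qquad b_e=\frac{\kappa_e}{\kappa_e'}\,\partial_k\mathscr I_e-\mathscr I_e=O(V^2).$$
By Lemma 4.2, $b_e=0$. This says that $\partial_k(\mathscr I_e/\kappa_e)=0$ on a subinterval, and hence on $J_e$ by analyticity. So every element is separable, and the sum corresponding to $\xi$ is $\lambda K_*$ plus a constant. This settles (A).

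In case (B), Lemma 4.3 allows us to apply Theorem 3.1. Since $K$ is nonconstant, there is a nonconstant conserved sum, so the elements are separable by (A). Also by (A), $\nabla K$ is a multiple of $\nabla K_*$ on a dense set, and hence everywhere.

In case (C), expand (2.2) to first order in $v$. It says that $(\gamma_e\kappa_e'\partial_eK)_e$ lies in the kernel of the Jacobian of the linear input-output matrix. On a dense open set this kernel is spanned by $\kappa$. Thus $(\gamma_e\partial_eK)_e$ is everywhere a multiple of $(\kappa_e/\kappa_e')_e$. On a sub-box where $\nabla K\ne0$, the latter vector is therefore a coordinatewise symmetry, and the first part of the proof applies. ∎

If the free nodes form several components, (2.2) splits into one condition for each. The theorem applies to any reduced component, with the other parameters frozen. This covers crossbars with at least three inputs and any number of outputs.

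**Example 4.5 (The role of the hypotheses).**

1. The Shockley law $e^{kV}-1$ considered in [3] is not separable, so it admits no nonconstant conserved sum in any reduced circuit. However, a voltage divider of two such diodes pointing the same way has output $(k_1v_1+k_2v_2)/(k_1+k_2)$. For $\gamma\equiv1$ it conserves $k_1^2+k_2^2$. Thus two-edge cuts must be excluded.
2. Take $\mathscr I_e=h(V-k_e)$ with $h(V)=V+e^V$, which violates $\mathscr I_e(0,k)=0$. Shifting the voltage of a hidden node $i$ by $t$, and each $k_e$ by $t(d_e)_i$, changes no current. So every hidden node gives a conserved sum, although the elements are not separable.
3. A linear Wheatstone bridge with one output is reduced, but its five parameters form a lumped set. It has four independent local conserved quantities in every calibration. Thus "3-linked" cannot be replaced by "reduced" in (B).

### 4.3 Practical Implications for Symmetric Clamping

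Fix $\eta>0$. Symmetric clamping [11,3] is the rule
$$\dot k_e=\gamma_e\,\frac{\partial_eG(x_\eta;k)-\partial_eG(x_{-\eta};k)}{2\eta}.\tag{4.8}$$
For EP we consider only errors for which the nudged states exist, which includes all small errors.

**Mass drift.** Suppose the elements are separable, and put $F(\eta)=G(x_\eta;k)$. Since $\sum_e(\kappa_e/\kappa_e')\partial_eG=G$, the rule gives $\dot K_*=(F(\eta)-F(-\eta))/2\eta$. Let $H$ be the Hessian of $G$ at $x_0$, and put
$$T=\nabla_x^3G(x_0)[y,y,y]=\sum_e\kappa_eh_e''(V_e)(d_e^\top y)^3.$$

For CL, $\nabla_xG(x_\eta)$ vanishes at the hidden nodes, while $x_\eta'-y$ vanishes at all other nodes. Hence $F'=\nabla_xG(x_\eta)\cdot y$ and $F'''(0)=T+Hy\cdot x''(0)$. The last term is zero, since $Hy$ vanishes at the hidden nodes and $x''$ vanishes elsewhere.

For EP, $F'=\eta\,Qr\cdot x_\eta'$. Differentiating the equilibrium equation twice gives $F'''(0)=2y\cdot Hx''(0)=-2T$.

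In both cases $x_\eta$ depends on $\eta$ and $r$ only through $\eta r$. Therefore
$$\dot K_*=\frac{\sigma\eta^2}{6}\,T+O(\eta^4|r|^5),\qquad\sigma=1\text{ for CL},\quad\sigma=-2\text{ for EP}.\tag{4.9}$$

**Theorem 4.6.** *Under the assumptions of Theorem 4.4, suppose that (4.8) conserves $K$ for all inputs and targets. Then either*

1. *every element is linear, or*
2. *the circuit is a star and $\mathscr I_e=\kappa_e(k)\sinh(\omega V)/\omega$ for a common $\omega>0$.*

*Conversely, in both cases (4.8) conserves $K_*$ for every $\eta$.*

*Proof.* Replace $r$ by $sr$, divide (4.8) by $s$, and let $s\to0$. This shows that $K$ is conserved by (2.1). By Theorem 4.4 the elements are separable, and $\dot K_*=0$ under (4.8) on a sub-box where $\nabla K\ne0$. Choose $r$ so that $y=sR\,\mathbf e_o$, and let $s\to0$ in (4.9). We obtain
$$C(v,k):=\sum_e\kappa_eh_e''(V_e)U_e^3=0.\tag{4.10}$$
At $v=0$, the last part of Lemma 4.1 gives $h_e''(0)=0$. If the circuit is not a star, Lemma 4.2 then gives $h_e''\equiv0$.

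In a star the $U_e$ are equal and nonzero, so $\sum_e\kappa_eh_e''(V_e)U_e=0$. The first-order term and Lemma 4.1 show that $h_e'''(0)=\lambda$ is independent of $e$. Subtracting $\lambda$ times Tellegen's identity and applying Lemma 4.2 gives $h_e''=\lambda h_e$. We also have $h_e(0)=0$, $h_e'(0)=1$ and $h_e'>0$ on $\mathbb R$. So either $\lambda=0$ and the elements are linear, or $\lambda=\omega^2>0$ and we are in case 2.

For the converse, a linear circuit has $x_\eta=x_0+\eta y$ and $y\cdot\nabla_xG(x_0)=0$, so $F$ is even, as observed in [3]. In case 2, the energy is $Ae^{\omega x}+A'e^{-\omega x}$ plus a constant, where $x$ is the output voltage and $A,A'>0$. This function is symmetric about its minimizer. For both rules $x_\eta$ and $x_{-\eta}$ are mirror images, so $F$ is again even. ∎

The drift in the other cases is small, but it can accumulate until the circuit fails. As in [3], we train on a data set by averaging the updates of its examples.

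**Theorem 4.7 (Collapse).** *Consider a reduced circuit of full rank with elements $\kappa_eh_e(V)$ satisfying (4.1), outside the two cases of Theorem 4.6. Train $\kappa\in(0,\infty)^M$ by CL with symmetric clamping, with $\gamma\equiv1$ and any fixed $\eta>0$. Then there are a vector $\kappa^*$ and a finite data set with the following properties.*

1. *The targets differ from the outputs at $\kappa^*$ by errors that are as small as we wish and average to zero at each input.*
2. *For a nonempty open set of initial conditions, all conductances stay positive until a finite time, at which they all reach zero.*

*Proof.* The previous proof shows that the analytic function $C$ in (4.10) is not identically zero. Choose an input $v_1$ and a unit vector $\kappa^*$ such that $C_1:=C(v_1,\kappa^*)\ne0$ and the rank condition holds at $\kappa^*$. Put $r_1=Q^\top R\,\mathbf e_o$ at this point, so that the error $r_1$ gives $y=R\,\mathbf e_o$.

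The gradients of the outputs at $\kappa^*$ are orthogonal to $\kappa^*$, by scale invariance. Their span contains the small-signal gradients, so it equals $(\kappa^*)^\perp$. Choose inputs $v_1,\dots,v_B$ whose output gradients already span this space.

Include each pair $(v_b,\varphi(v_b;\kappa^*))$ three times. Then change the three targets at $v_1$ so that their errors at $\kappa^*$ are $sr_1$, $sr_1$ and $-2sr_1$. Let $f_s(\kappa)$ be the averaged update. It is analytic in $(\kappa,s)$ and homogeneous of degree zero in $\kappa$. For $\theta=\kappa/|\kappa|$ we therefore have
$$|\kappa|\,\dot\theta=f_s(\theta)-(\theta\cdot f_s(\theta))\,\theta,\qquad\frac{d|\kappa|}{dt}=\theta\cdot f_s(\theta).\tag{4.11}$$

At $s=0$ the point $\kappa^*$ is an equilibrium. If $W_b$ is the Jacobian of $\varphi(v_b;\cdot)$ there and $R_b$ is the corresponding matrix $R$, then
$$Df_0(\kappa^*)=-\frac1B\sum_bW_b^\top(Q^\top R_bQ)^{-1}W_b.$$
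This is negative definite on $(\kappa^*)^\perp$.

The update (4.8) is odd in the error, and the three errors sum to zero. Hence $f_s(\kappa^*)=O(s^3)$. By the implicit function theorem, the tangent field in (4.11) has an asymptotically stable zero $\theta_s=\kappa^*+O(s^3)$ for small $s$.

The errors at $\theta_s$ differ from those at $\kappa^*$ by $O(s^3)$. Since $K_*=\frac12|\kappa|^2$, formula (4.9) gives
$$\theta_s\cdot f_s(\theta_s)=\frac{\eta^2}{6}\cdot\frac{(1+1-8)\,s^3C_1}{3B}+O(s^4).$$
This is negative for small $s$ with $sC_1>0$. Choose a forward-invariant open neighborhood of $\theta_s$ in the sphere, with closure inside the positive orthant, on which $\theta\cdot f_s\le-\delta<0$. If the initial direction lies in this neighborhood, it stays there, and $|\kappa|$ reaches zero by time $|\kappa(0)|/\delta$. ∎

With the opposite sign of $s$, the same argument makes all conductances grow without bound. Under the small-nudge rule (2.1), the three errors cancel exactly and $\kappa^*$ is a fixed point.

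## 5. Discussion

The conservation law of [3] concerns a sum, assumes a separable energy, and requires either an infinitesimal nudge or a linear circuit. Under the hypotheses above, we have proved a converse for each of these features. Apart from idle parameters and lumped sets, sums generate all conserved quantities in almost every calibration. In reduced circuits satisfying (4.1), a conserved sum forces separability. The only nonlinear reduced circuits for which symmetric clamping is exact are stars of $\sinh$ elements, and otherwise the drift can destroy a full-rank circuit trained by CL.

Several questions remain. Theorem 4.4 does not exclude quantities other than sums for a prescribed calibration of a 3-linked circuit without full rank. Example 3.4 shows that such quantities occur for general energies, so excluding them would require further use of the circuit structure. Our circuit results also do not cover elements that are not analytic, such as ideal diodes, or elements with offsets, which have additional laws by Example 4.5. Finally, we do not know whether the rank condition is needed in Theorem 4.7.
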